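# A short proof of optimality and stability for the network clock filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freris, Borkar and Kumar model the log-skews of networked clocks as independent Ornstein-Uhlenbeck processes with a common reversion rate $\alpha$. Differences of log-skews are measured across links, at prescribed times and in independent Gaussian noise. Their network estimation theorem states that the resulting Kalman filter is optimal, has bounded error covariance, and is uniformly asymptotically stable. We give a short, self-contained proof. Stability, the delicate part, follows from one telescoping sum of nonnegative terms, with no matrix inverses, Gramians or lower bounds on the covariance. The argument shows that every entry of the filter's transition matrix from time $s$ to time $t$ is at most $e^{-\alpha(t-s)}$ in absolute value. It needs no assumption on connectivity, on the spacing of the measurements, or on the size of the noise variances.

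## I. Introduction

Nodes in a sensor network learn about each other's clocks by exchanging time-stamped packets. An exchange compares only two clocks. Which links are used, how often, and with what accuracy is largely dictated by traffic and interference. A guarantee for a synchronization algorithm should therefore hold for arbitrary patterns of exchanges.

The model-based approach of Freris, Borkar and Kumar [1] treats the estimation of clock speeds as a linear filtering problem. Its analysis culminates in the theorem on *network optimal state estimation* [1, Theorem 9]. This theorem contains the optimal pairwise filter as a special case, and the protocol of [1] is derived from it. It is the theorem we prove here.

### A. Problem setup

The theorem makes three claims about a continuous-discrete Kalman filter: it is *optimal*, its error covariance is *uniformly bounded*, and it is *uniformly asymptotically stable*. The last claim means that a perturbation of the estimate is forgotten at an exponential rate, with constants independent of the time at which the perturbation occurs.

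In [1] the theorem is stated with a reference to the general theory in [2], without a separate proof. The first two claims are indeed standard. The third needs an argument. Perturbations decay between measurements, but a measurement can enlarge them, and the theorem does not limit how frequent or how accurate the measurements are. In fact, the claim is false if differences of log-skews are replaced by general linear observations (Remark 2).

### B. Main results

We prove all three claims for the model of [1], with any deterministic measurement schedule and independent Gaussian noise (Theorem 2). The first two follow from the usual orthogonality argument, which we include.

Our contribution is the proof of stability. We show that the rows of the transition matrix, up to the factor $e^{-\alpha(t-s)}$, obey the equations of a unit current in a resistor network. One summation by parts then bounds each entry by one. The resulting estimate is sharp and does not depend on the schedule or the noise levels.

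We also shorten the derivation of the measurement equation from time-stamps (Proposition 1), under bounded delays independent of the clocks. That proposition is not used in the proof of Theorem 2.

## II. Related Literature

The filter equations go back to Kalman [3]. Their continuous-discrete form is in [2], and a recent elementary derivation of the discrete form is in [4].

The shortest general stability argument we know uses the Lyapunov function $z^TP^{-1}z$, where $P$ is the error covariance. It is due to Deyst and Price [5]; see also [2]. One shows that this function decreases, and then compares it with $\|z\|^2$ through uniform upper *and lower* bounds on $P$. These bounds are classically obtained from observability and controllability Gramians. In the present problem $P$ starts at zero, and an accurate measurement makes it nearly singular at any later time. Recovering a lower bound requires restrictions on the measurements that the theorem does not impose.

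Anderson and Moore [6] weakened the classical hypotheses to uniform detectability and stabilizability. Rawlings, Quah and Müller [7] recently characterized asymptotic stability for time-invariant systems by an optimization argument. These results concern general observation matrices. In view of Remark 2, such results cannot cover all the schedules allowed here without further use of the network structure.

The ideas behind our proof come from circuit theory. The analogy between estimation from differences and resistor networks appears in [8], [9]. Closest to our viewpoint, Barooah, Russell and Hespanha [10] recast Kalman filtering with relative measurements as estimation on a graph, in order to distribute the computation. That a unit current carries at most one unit through any resistor is the classical *no-gain* property [11]; see also [12]. Related bounds for weighted least squares, independent of the weights, are discussed in [13]. Our backward recursion is the familiar adjoint recursion of linear filtering and smoothing.

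We have not found the no-gain property used to prove stability of this filter. We prove the form of it that we need directly from the filter equations.

## III. Stochastic Clock Model

There are $n+1$ clocks, and clock $0$ defines the time $t$. For $i=1,\dots,n$ let

$$dX_i(t)=-\alpha X_i(t)\,dt+\epsilon_i\,dW_i(t),\qquad X_i(0)=0, \tag{1}$$

where $\alpha,\epsilon_i>0$ and the $W_i$ are independent standard Brownian motions. Put $\epsilon_0=0$ and $X_0\equiv0$. The skew and the display of clock $i$ are

$$a_i(t)=e^{X_i(t)-\mu_i(t)},\qquad \tau_i(t)=\int_0^t a_i(x)\,dx,\qquad\text{where}\quad \mu_i(t)=\frac{\epsilon_i^2}{4\alpha}\left(1-e^{-2\alpha t}\right).$$

Write $X=(X_1,\dots,X_n)^T$ and $\Sigma=\frac1{2\alpha}\operatorname{diag}(\epsilon_1^2,\dots,\epsilon_n^2)$. Solving (1) gives, for $s\le t$,

$$X(t)=e^{-\alpha(t-s)}X(s)+\xi,\qquad \xi\sim\mathcal N\!\left(0,\left(1-e^{-2\alpha(t-s)}\right)\Sigma\right), \tag{2}$$

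where $\xi$ depends only on the Brownian increments in $[s,t]$.

For $x\in\mathbb R^n$ we write $[x]_l$ for the $l$-th entry, and we set $[x]_0:=0$.

## IV. Measurement Model

Two packets sent across a link $(i,j)$ reveal $X_j-X_i$ up to an error. The following is the estimate underlying [1, Theorem 5], with the sign of the deterministic term corrected. Its proof is in the Appendix.

**Proposition 1 (Measurement at a link).** *Let node $i$ send packets to node $j$ at deterministic times $t$ and $t+\delta$, where $0<\delta\le1$. Let the delays $d,d'\in[0,D]$ be independent of the Brownian motions, with $\delta+d'-d\neq0$ almost surely. Then*

$$\log\left|\frac{\tau_j(t+\delta+d')-\tau_j(t+d)}{\tau_i(t+\delta)-\tau_i(t)}\right|+\mu_j(t)-\mu_i(t)=X_j(t)-X_i(t)+\log\left|1+\frac{d'-d}{\delta}\right|+\rho,$$

*where $\mathbb E[\rho^2]\le C\,(\delta+\mathbb E[d]+\mathbb E[d'])$ and $C$ depends only on $\alpha,\epsilon_i,\epsilon_j,D$.*

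In [1] the last two terms are modeled as white Gaussian noise. This is a modeling choice and a hypothesis of the network theorem, and we adopt it.

**Assumption 1.** Measurements are made at deterministic times $0=:t_0\le t_1\le t_2\le\cdots$, with finitely many in each bounded interval. The $k$-th one, for $k\ge1$, uses a prescribed link $(i_k,j_k)$ between distinct nodes of $\{0,\dots,n\}$ and returns

$$y_k=M_k^TX(t_k)+v_k,\qquad\text{where}\quad M_k^Tx:=[x]_{j_k}-[x]_{i_k}. \tag{3}$$

The noises $v_k\sim\mathcal N(0,\sigma_k^2)$, with $\sigma_k\ge0$, are independent of each other and of the Brownian motions.

## V. Network Clock Synchronization

### A. The filter

Start from $\hat X(0)=0$ and $P(0)=0$. Between measurements let

$$\frac{d\hat X}{dt}=-\alpha\hat X,\qquad \frac{dP}{dt}=-2\alpha P+\operatorname{diag}(\epsilon_1^2,\dots,\epsilon_n^2). \tag{4}$$

Superscripts $-$ and $+$ denote values just before and just after a measurement. At the $k$-th measurement let

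$$c_k=M_k^TP_k^-M_k+\sigma_k^2,\qquad K_k=P_k^-M_k/c_k, \tag{5}$$

$$\hat X_k^+=\hat X_k^-+K_k\left(y_k-M_k^T\hat X_k^-\right),\qquad P_k^+=P_k^--c_kK_kK_k^T. \tag{6}$$

If $c_k=0$, put $K_k=0$. Simultaneous measurements are processed one after another, and $\hat X(t),P(t)$ include all those with $t_k\le t$. We also set $P_0^+=0$.

These are the equations of [1, Theorem 9] in vector form, with two misprints repaired. The diagonal matrix in (4) is squared once too often there, and one term of $c_k$ reads $P_{ij}$ in place of $P_{jj}$.

The difference $z$ of two estimates driven by the same data and gains satisfies $\dot z=-\alpha z$ between measurements and

$$z_k^+=A_kz_k^-,\qquad A_k:=I-K_kM_k^T,$$

at a measurement. Let $\Phi(t,s)$ be the transition matrix of this system, so that $z(t)=\Phi(t,s)z(s)$.

### B. Optimality and stability

**Theorem 2 (Network optimal state estimation).** *For the model (1), under Assumption 1, the following hold for all $0\le s\le t$.*

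1. *Given the measurements up to time $t$, the law of $X(t)$ is $\mathcal N(\hat X(t),P(t))$. Hence $\hat X(t)$ is the minimum mean-square error estimate, and its conditional and unconditional error covariances both equal $P(t)$.*
2. *$0\preceq P(t)\preceq\Sigma$.*
3. *Every entry of $\Phi(t,s)$ is at most $e^{-\alpha(t-s)}$ in absolute value. In particular $\|\Phi(t,s)\|_2\le n\,e^{-\alpha(t-s)}$, so the filter is uniformly asymptotically stable.*

*Proof of 1) and 2).* The estimate is a linear function of the measurements, so all variables below are centered and jointly Gaussian. We show by induction that the error $\tilde X=X-\hat X$ has covariance $P$ and is uncorrelated with the measurements processed so far. This holds at the start.

Over an interval without measurements, (2) and (4) give $\tilde X(t)=e^{-\alpha(t-s)}\tilde X(s)+\xi$ and

$$P(t)=e^{-2\alpha(t-s)}P(s)+\left(1-e^{-2\alpha(t-s)}\right)\Sigma. \tag{7}$$

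Since $\xi$ is independent of the past, both properties persist.

At the $k$-th measurement, consider the innovation

$$\nu=y_k-M_k^T\hat X_k^-=M_k^T\tilde X_k^-+v_k.$$

It is uncorrelated with $y_1,\dots,y_{k-1}$, has variance $c_k$, and satisfies

$$\mathbb E[\tilde X_k^-\nu]=P_k^-M_k=c_kK_k. \tag{8}$$

This also holds when $c_k=0$, since then $\nu=0$ almost surely. Therefore $\tilde X_k^+=\tilde X_k^--K_k\nu$ is uncorrelated with $y_1,\dots,y_{k-1}$ and with $\nu$, hence also with $y_k$. Its covariance is $P_k^--c_kK_kK_k^T=P_k^+$. This completes the induction.

Uncorrelated jointly Gaussian variables are independent, which gives 1). Moreover, $P(t)+\operatorname{Cov}\hat X(t)=\operatorname{Cov}X(t)\preceq\Sigma$ by (2), which gives 2). $\blacksquare$

*Proof of 3).* If $(s,t]$ contains no measurement, then $\Phi(t,s)=e^{-\alpha(t-s)}I$. Otherwise let $p,\dots,N$ be the indices of the measurements in $(s,t]$. Then $t_{p-1}<t_p$ and

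$$\Phi(t,s)=e^{-\alpha(t-s)}A_N\cdots A_p.$$

We show that the entries of $A_N\cdots A_p$ lie in $[-1,1]$.

Put $w_k=e^{2\alpha t_k}$. Equations (5)–(8) give

$$w_kP_k^-=w_{k-1}P_{k-1}^++(w_k-w_{k-1})\Sigma,\qquad P_k^+=P_k^-A_k^T,\qquad P_k^+M_k=\sigma_k^2K_k. \tag{9}$$

For the last identity, note that $P_k^+M_k=c_kK_k-(c_k-\sigma_k^2)K_k$.

Fix a row $m$, and let $f_{N+1}$ be the $m$-th unit vector. For $k=N,\dots,1$ define

$$f_k=A_k^Tf_{k+1},\qquad g_k=K_k^Tf_{k+1},\qquad u_k=w_kP_k^+f_{k+1},$$

and put $u_0=0$. Then $f_p^T$ is the $m$-th row of $A_N\cdots A_p$. The definition of $A_k$ gives

$$f_{k+1}-f_k=g_kM_k. \tag{10}$$

By (9) we have $u_k=w_kP_k^-f_k$, and

$$u_k-u_{k-1}=(w_k-w_{k-1})\,\Sigma f_k,\qquad [u_k]_{j_k}-[u_k]_{i_k}=w_k\sigma_k^2\,g_k. \tag{11}$$

Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing with $\varphi(0)=0$, and apply it to vectors entrywise. Summing the increments $f_{k+1}^T\varphi(u_k)-f_k^T\varphi(u_{k-1})$ over $k=1,\dots,N$ and using (10), we obtain

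$$\varphi([u_N]_m)=\sum_{k=1}^N g_k\Big(\varphi([u_k]_{j_k})-\varphi([u_k]_{i_k})\Big)+\sum_{k=1}^N\sum_{l=1}^n[f_k]_l\Big(\varphi([u_k]_l)-\varphi([u_{k-1}]_l)\Big). \tag{12}$$

Every term on the right is nonnegative. Indeed, by (11), the difference between the two arguments of $\varphi$ is a nonnegative multiple of the coefficient in front, because $\Sigma$ is diagonal and $w_k\ge w_{k-1}$.

Now suppose $[f_p]_l\ne0$. Since $w_p>w_{p-1}$ and $\epsilon_l>0$, (11) shows that $[u_p]_l\neq[u_{p-1}]_l$. Choose $\theta$ strictly between these two numbers, and take the unit step

$$\varphi(x)=\mathbb 1\{x>\theta\}-\mathbb 1\{0>\theta\}.$$

The $(p,l)$ term of the double sum in (12) then equals $|[f_p]_l|$, while the left side is at most $1$. Hence $|[f_p]_l|\le1$. $\blacksquare$

### C. Remarks on the proof

*Remark 1 (Electrical interpretation).* Take a vertex $(l,k)$ for each clock $l$ and each index $0\le k\le N$, and ground those with $l=0$ or $k=0$. Join $(l,k-1)$ to $(l,k)$ by a resistance $(w_k-w_{k-1})\Sigma_{ll}$. Join $(i_k,k)$ to $(j_k,k)$ by a resistance $w_k\sigma_k^2$.

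If a unit current enters at $(m,N)$, the vectors $u_k$ are the potentials and $f_k,g_k$ are the currents. Equation (10) is Kirchhoff's current law, and (11) is Ohm's law. For a step function $\varphi$, identity (12) says that all current crossing a given potential level does so downhill, and that its total is at most one.

*Remark 2 (Differences are essential).* Part 3) fails for general bounded observation vectors, even for the same signal. Let $n=2$. At each time $T=1,2,\dots$, observe $X_1$ without noise. The covariance was positive definite just before, so it becomes $\operatorname{diag}(0,q)$ for some $q>0$.

At time $T+h$, observe $X_1+X_2/T$ without noise. As $h\downarrow0$, the gain tends to $(0,T)^T$, and the $(2,1)$ entry of $\Phi(T+h,T)$ tends to $-T$. Choosing $h$ small enough at each stage makes $\Phi$ unbounded. By continuity, the same happens with sufficiently small positive noise variances.

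*Remark 3 (Sharpness and scope).* The entrywise bound is attained on every interval without measurements. Also, part 3) is a deterministic statement about the recursion (4)–(6). It therefore holds for each realization of a random schedule, including one that depends on the clocks.

## VI. Conclusion

For the clock model of [1] with independent Gaussian measurement noise, optimality and bounded covariance of the network filter follow from orthogonality. Uniform stability follows from the single identity (12), which gives the decay rate $\alpha$ of the clocks themselves for every schedule. The argument relies on the optimal gains through (9), and we make no claim about the suboptimal distributed filter also proposed in [1].

## Appendix: Proof of Proposition 1

Let $L_m=\log a_m=X_m-\mu_m$ and $h=\delta+\max(d,d')$. The skews are continuous, so the mean value theorem for integrals gives $t',t''\in[t,t+h]$ with

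$$\tau_i(t+\delta)-\tau_i(t)=\delta\,a_i(t'),\qquad \tau_j(t+\delta+d')-\tau_j(t+d)=(\delta+d'-d)\,a_j(t'').$$

Dividing and taking logarithms of absolute values yields the stated identity, with

$$\rho=\big(L_j(t'')-L_j(t)\big)-\big(L_i(t')-L_i(t)\big).$$

Thus $|\rho|\le\omega_i+\omega_j$, where $\omega_m=\sup_{0\le x\le h}|L_m(t+x)-L_m(t)|$.

Condition on the delays, so that $h$ is fixed and the law of the clocks is unchanged. By (1),

$$dL_m=-\left(\alpha X_m+\tfrac12\epsilon_m^2e^{-2\alpha t}\right)dt+\epsilon_m\,dW_m.$$

Since $\mathbb E[X_m^2]\le\epsilon_m^2/(2\alpha)$, the drift has $L^2$-norm at most $b_m=\epsilon_m\sqrt{\alpha/2}+\epsilon_m^2/2$. Doob's inequality gives $\mathbb E[\sup_{x\le h}W(x)^2]\le4h$ for a standard Brownian motion $W$. By Minkowski's inequality and $h\le1+D$,

$$\mathbb E[\omega_m^2\mid d,d']^{1/2}\le b_mh+2\epsilon_m\sqrt h\le\left(b_m\sqrt{1+D}+2\epsilon_m\right)\sqrt h.$$

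Hence $\mathbb E[\rho^2\mid d,d']\le Ch\le C(\delta+d+d')$, and averaging over the delays finishes the proof. $\blacksquare$
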